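# Regression of Smooth Functionals from Incomplete Observations: Minimax Rates in the Numbers of Covariates and Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on covariates that are $\alpha$-Hölder functions or densities on $[0,1]^p$. There are $m$ labeled covariates. Each of them, like the query, is seen only through $n$ random measurements. The covariate law has doubling dimension $d\ge2$ in $L_2$, and the regression functional has Fréchet smoothness $\beta\ge1$. Put $a=p/\alpha$. For $1\le\beta\le2$ we prove that the minimax squared error is, up to logarithmic factors,

$$m^{-\frac{2\beta}{2\beta+d}}+\frac1n+(mn^2)^{-\frac{2}{4+a}}+(mn^2)^{-\frac{2\beta}{4+a+d}} .$$

For $\beta>2$ we determine the rate in two cases. If $a\ge d$, it is the rate for $\beta=2$. If $a\le2$, it is $m^{-2s/(2s+d)}+1/n$ for an explicit $s$, which covers Lipschitz curves at every order of smoothness. The estimators run in polynomial time and use the parameters of the class. For $\beta>2$ and $2<a<d$ we prove only a lower bound.

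## 1 INTRODUCTION

A covariate that is a curve or a distribution is rarely observed in full. We see noisy values of the curve, or a sample from the distribution. A study therefore has two sizes: the number $m$ of covariates and the number $n$ of measurements of each.

Reddi and Póczos [17] analyzed $k$-NN regression in this situation. They assume a Lipschitz functional and a covariate law of doubling dimension $d$, and they replace each covariate by an estimate. Their risk bound is $m^{-2/(2+d)}+n^{-2/(2+p)}$ for Lipschitz densities under the $L_1$ distance. For Lipschitz curves under the $L_2$ distance it is $m^{-2/(2+d)}+n^{-2/3}$. They leave lower bounds open.

The second term in these bounds is the cost of reconstructing a covariate from its own measurements. There are two reasons to expect a smaller cost. Nearby covariates can pool their measurements, and a differentiable functional averages out measurement noise. However, the averaging is along the gradient, which is an unknown direction in an infinite-dimensional space. That direction must itself be learned from noisy covariates. We determine the net effect under the $L_2$ distance.

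**Main Contributions:** For $d\ge2$ and up to logarithmic factors:

1. We find the minimax rate jointly in $m$ and $n$ for $1\le\beta\le2$ and every covariate smoothness.
2. We identify two costs of incomplete observation beyond $1/n$. One comes from learning the gradient and is present even for linear functionals. The other comes from finding neighbors and is present even when the functional is known.
3. We find the joint rate for every $\beta>2$ when $a\le2$ or $a\ge d$.
4. We attain these rates in polynomial time, with no manifold or VC assumption.

## 2 RELATED WORK

The doubling model for distribution regression is due to Póczos et al. [16]. The analysis in [17] builds on Kpotufe [11]. Szabó et al. [18] treat two-stage sampling for functionals in a reproducing kernel Hilbert space, and Yan and Yao [21] obtain minimax rates for linear regression on discretely observed curves.

The closest work on smooth nonlinear functionals is that of Lin and Yao [12]. For twice differentiable functionals on a smooth manifold, they obtain the pointwise rate $m^{-4/(4+d)}$ from about $m^{3(2+1/\alpha)/(4+d)}$ measurements per curve. For integrated risk and $\alpha\ge1/2$, we show that $m^{4/(4+d)}$ measurements are necessary and sufficient under doubling alone. Rates for higher smoothness on general low-dimensional sets [13] have constants that grow with the ambient dimension. Polynomial rates in infinite dimension are known for supersmooth functionals [9].

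Several of our tools come from elsewhere.

- Singular vectors on the sample side can be recovered when those on the feature side cannot [3, 14]. Spectral denoising of neighbors near a subspace is studied in [1, 10].
- Our testing lower bound is a version of the trade-off in likelihood-free testing [7].
- The prediction rule follows the leave-one-out idea of [6], and the nets are those of [2, 8].
- Section 4.5 uses Abel–Goncharov interpolation [5] and a one-step correction as in [15]. Its threshold $d/2$ is familiar from the entropy of convex hulls [4].

**Notation:** We write $\|\cdot\|$ for the $L_2$ or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm or a cardinality. Let $m,n\ge2$, $L=\log(mn)$ and $I=\{0,\dots,m\}$. The symbol $\lesssim$ hides constants depending on the model parameters, and $\lessapprox$ also hides a fixed power of $L$. "With high probability" means with probability at least $1-(mn)^{-C}$ for any prescribed $C$. Dyadic numbers are integer powers of two.

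## 3 PRELIMINARIES

Fix $p\ge1$, $\alpha>0$ and $A\ge2$, and put $a=p/\alpha$. Let $\mathcal P$ consist of the functions on $[0,1]^p$ with $\alpha$-Hölder norm at most $A$. The case $\alpha=1$ gives Lipschitz functions.

**Definition 1.** A probability measure $\mu$ on $\mathcal P$ has *doubling dimension at most $d$* if $\mu(B(P,r))\le A\epsilon^{-d}\mu(B(P,\epsilon r))$ for all $P$ in its support, $r>0$ and $0<\epsilon<1$.

This implies $\mu(B(P,r))\gtrsim r^d$ for $r\lesssim1$. Hence an $r$-separated subset of the support has $\lesssim r^{-d}$ points.

**Definition 2.** Let $k=\lceil\beta\rceil-1$. The class $\mathcal F_\beta$ consists of the functionals on the $L_2$ ball of radius $A+1$ whose Fréchet derivatives of orders $0,\dots,k$ have norm at most 1, and whose $k$-th derivative is $(\beta-k)$-Hölder with constant 1.

Let $P_0,\dots,P_m$ be i.i.d. from $\mu$. Let $Y_i=f(P_i)+\gamma_i$, with independent $N(0,\sigma^2)$ errors and fixed $\sigma>0$. For each $i$ we receive a *bag* of $n$ independent measurements $(T,Z)$ from one of two models.

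- **Distributions.** $P_i$ is a density, $T\sim P_i$ and $Z=1$.
- **Functions.** $T$ is uniform and $Z=P_i(T)+\zeta$, with $\zeta\sim N(0,1)$.

From all the bags and $Y_1,\dots,Y_m$ we predict $f(P_0)$. Let $\mathcal R(m,n)$ be the minimax mean squared error over $f\in\mathcal F_\beta$ and over $\mu$ of doubling dimension at most $d$. Unlike [17], we use $L_2$ in both models, a random design for curves, and an incompletely observed query.

Put $q=(1-a/d)_+$. Define $b(\gamma)=\gamma$ for $0\le\gamma\le1$ and $b(\gamma)=1+q\,b(\gamma-1)$ for $\gamma>1$. With $b=b(\beta-1)$, set

$$s=1+\min\{b,\ qb+(1-q)d/2\},\qquad t_*=\min\big\{(mn^2)^{-\frac1{4+a+d}},\ n^{-\frac2{4+a}}\big\},$$

$$r(m,n)=m^{-\frac{2s}{2s+d}}+n^{-1}+(mn^2)^{-\frac2{4+a}}+t_*^{\,2\min(\beta,2)}.$$

**Theorem 1.** *Let $d\ge2$ and $\beta\ge1$. In both models:*

*(a) If $A$ exceeds a constant depending on $\beta,d,p,\alpha$, then $\mathcal R(m,n)\gtrsim r(m,n)$.*

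*(b) If $\beta\le2$, or $a\le2$, or $a\ge d$, then a polynomial-time estimator that uses $\beta,d,\alpha,A$ has risk $\lessapprox r(m,n)$.*

For $\beta\le2$ we have $s=\beta$, and $r(m,n)$ has the order displayed in the abstract. Indeed, let $t=(mn^2)^{-1/(4+a+d)}$. If $t>t_*$, then $mt^d<1$, so $t^{2\beta}$ is below the first term. For $\beta>2$ and $a\ge d$ we have $s=2$ and $\mathcal F_\beta\subset\mathcal F_2$, so part (b) follows from the case $\beta=2$. The remaining cases of (b) are Theorems 2 and 3. Part (a) follows from Theorems 4 and 5.

**Projections.** For $D\ge1$, let $\Pi_D$ project orthogonally onto piecewise polynomials of degree $\lceil\alpha\rceil-1$ on the finest dyadic grid with at most $D$ cubes. These projections are nested and have rank $\lesssim D$. For $P\in\mathcal P$,

$$\|P-\Pi_DP\|\lesssim D^{-1/a}.$$

Let $\pi_{D,x}$ represent evaluation at $x$ on the range of $\Pi_D$. It is supported on one cube, and $\|\pi_{D,x}\|^2\lesssim D$.

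**Sub-bags.** For the upper bounds, split each bag into $O(L^2)$ equal sub-bags. Every step uses fresh ones. The average $X_i$ of $Z\pi_{D,T}$ over a sub-bag is unbiased for $\Pi_DP_i$. Its error $\xi_i=X_i-\Pi_DP_i$ satisfies

$$\mathbb E\langle g,\xi_i\rangle^2\lessapprox\|g\|^2/n\quad\text{for all }g,\qquad \mathbb E\|\xi_i\|^2\lessapprox D/n. \tag{1}$$

We condition on all $|\zeta|$ being at most $C\sqrt L$. This holds with high probability and preserves independence and zero means. Thus $|Z|\lessapprox1$.

We use the matrix Bernstein inequality [19]. Let $M_j$ be independent centered $d_1\times d_2$ matrices with $\|M_j\|\le R$. If $v$ bounds both $\|\sum\mathbb EM_jM_j^*\|$ and $\|\sum\mathbb EM_j^*M_j\|$, then

$$\mathbb P\big(\|\textstyle\sum M_j\|\ge x\big)\le(d_1+d_2)\exp\big(-x^2/(2v+2Rx/3)\big).$$

All dimensions below, and the number of events in every union bound, are polynomial in $mn$.

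## 4 GENERAL FRAMEWORK

Throughout the upper bounds, $K=CL^{C}$ with $C$ sufficiently large. If $K$ times the target root mean squared error exceeds 1, the prediction 0 suffices. We exclude that case.

### 4.1 PREDICTION FROM A SUBSPACE

Our estimators relabel the $m+1$ bags at random and compute a subspace $V\subset\mathbb R^I$ without using the responses. With $H$ the orthogonal projector onto $V$, they predict $\hat y=\sum_{i\ge1}H_{0i}Y_i$, clipped to $[-1,1]$. Write $\mathbf f=(f(P_i))_{i\in I}$.

**Lemma 1.** $\ \mathbb E(\hat y-f(P_0))^2\lesssim m^{-1}\,\mathbb E\big[\dim V+\operatorname{dist}(\mathbf f,V)^2\big]$.

*Proof.* Before clipping, $\hat y=(HY)_0-H_{00}Y_0$. By exchangeability, the risk is at most

$$\frac2{m+1}\,\mathbb E\Big[|HY-\mathbf f|^2+\sum_iH_{ii}^2Y_i^2\Big].$$

Given the covariates and $V$, the first term has mean $\operatorname{dist}(\mathbf f,V)^2+\sigma^2\dim V$. The second has mean at most $(1+\sigma^2)\dim V$. □

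Both terms in the lemma are at most $m+1$, so it suffices to bound them with high probability.

### 4.2 ESTIMATION OF GRAM MATRICES

Fix $S\subset I$ and $D$, and let $\mathbf Px=\sum_{i\in S}x_i\Pi_DP_i$ for $x\in\mathbb R^S$. From two fresh sub-bags form

$$\hat G_{ij}=\tfrac12\big(\langle X_i,X_j'\rangle+\langle X_i',X_j\rangle\big),\qquad i,j\in S.$$

**Lemma 2.** *There is $\Lambda\lessapprox |S|/n+\sqrt{D|S|}/n+D/n^2$ such that the following holds with high probability. Let $E\subset\mathbb R^S$ be a subspace, $0<\eta\le1/3$ and $\theta\ge\Lambda/\eta^2$. Let $W$ be spanned by the eigenvectors with eigenvalue above $\theta$ of the compression of $\hat G$ to $E$. Then:*

*(i) $\big|\|\mathbf Px\|^2-x^\top\hat Gx\big|\le3\eta\,x^\top\hat Gx$ for $x\in W$;*

*(ii) $\|\mathbf Px\|^2\le2\theta|x|^2$ for $x\in E\cap W^\perp$;*

*(iii) $\dim W\le2\|\mathbf P|_E\|_F^2/\theta$.*

*Proof.* Let $\Xi,\Xi'$ be the matrices with columns $\xi_i,\xi_i'$. For a fixed linear map $B$, the matrix $B\Xi$ is a sum of independent terms, one for each measurement. By (1) and matrix Bernstein,

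$$\|B\Xi\|^2\lessapprox\frac{|S|\,\|B\|^2+\|B\|_F^2}{n}+\frac{\sup_x\|B\pi_{D,x}\|^2}{n^2}. \tag{2}$$

Taking $B=\Pi_D$ gives $\|\Xi\|^2\lessapprox(|S|+D)/n$. The same choice for a single index gives $\|\xi_i\|^2\lessapprox D/n$, so $\|\Xi\|_F^2\lessapprox|S|D/n$.

Next let $Q$ project onto the range of $\mathbf P$, or onto the polynomials on one cube. Its rank is $\lesssim|S|$, so

$$\|Q\Xi\|^2\lessapprox|S|/n+D/n^2.$$

The second choice of $Q$ yields $\sup_x|\Xi^*\pi_{D,x}|^2\lessapprox D(|S|/n+D/n^2)$. All these bounds also hold for $\Xi'$. Condition on $\Xi'$ and apply (2) with $B=\Xi'^*$ to get

$$\|\Xi'^*\Xi\|\lessapprox|S|/n+\sqrt{D|S|}/n+D/n^2.$$

Now expand $x^\top\hat Gx=\langle\mathbf Px+\Xi x,\mathbf Px+\Xi'x\rangle$, and bound the cross terms using the first choice of $Q$. For a suitable $\Lambda$,

$$\big|x^\top\hat Gx-\|\mathbf Px\|^2\big|\le\eta\|\mathbf Px\|^2+\eta^{-1}\Lambda|x|^2\le\eta\|\mathbf Px\|^2+\eta\theta|x|^2.$$

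On $W$ we have $\theta|x|^2\le x^\top\hat Gx$. This gives (i), and also $\|\mathbf Px\|^2\ge\theta|x|^2/2$, which gives (iii). On $E\cap W^\perp$ we have $x^\top\hat Gx\le\theta|x|^2$, which gives (ii). □

We apply the lemma with $D\asymp\tau^{-a}$ for an accuracy $\tau\lesssim1$. If $|S|\le M$, the bound on $\Lambda$ shows that

$$n\tau^2\gtrsim K^2\ \text{ and }\ Mn^2\tau^{4+a}\gtrsim K^2\quad\Longrightarrow\quad\Lambda\lessapprox M\tau^2/K. \tag{3}$$

### 4.3 RECOVERY OF NEIGHBORS

Let $\mathcal N(i,h)=\{j\in I:\|P_j-P_i\|\le h\}$. Fix a dyadic constant $h_0\ge2A$.

**Lemma 3.** *Let $t\le1$ be dyadic, with $mt^d$, $nt^2$ and $mn^2t^{4+a+d}$ all at least $K^2$. In polynomial time one can compute sets $S_h(i)$ such that, with high probability,*

$$\mathcal N(i,h)\subset S_h(i)\subset\mathcal N(i,2h)\qquad\text{for all }i\in I\text{ and dyadic }h\ge t.$$

*Proof.* Let $\eta\le1/h_0$ be a small dyadic constant. By Chernoff's bound, with high probability $|\mathcal N(i,r)|$ is within a factor 3 of $m\mu(B(P_i,r))$ for all $i$ and all dyadic $r\ge\eta t$. Condition on covariates with this property.

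Set $S_h(i)=I$ for $h\ge h_0$. Suppose the sets are known at all scales from $h$ upward. We will estimate $\|P_j-P_i\|$ within $h/4$ for every $j\in S_h(i)$. Keeping the indices whose estimate is at most $3h/4$ then gives $S_{h/2}(i)$.

*Local coordinates.* Apply Lemma 2 with

$$S=S_{4h}(i),\qquad D=(\eta h)^{-a},\qquad E=\mathbf 1^\perp,\qquad\theta=\eta^{d+2}h^2|S|.$$

Since $|S|\gtrsim mh^d$, (3) gives $\Lambda\le\eta^2\theta$. Since $\|\mathbf P|_E\|_F^2\le64h^2|S|$, the dimension of $W$ is bounded by a constant. Let $(x_l,\lambda_l)$ be the retained orthonormal eigenvectors and their eigenvalues, and put $w_l=\mathbf Px_l/\sqrt{\lambda_l}$. By (i), the Gram matrix of the $w_l$ is within $3\eta$ of the identity.

Let $j\in S_h(i)$. Both $\mathcal N(j,\eta h)$ and $\mathcal N(i,\eta h)$ lie in $S$. By doubling, each has at least $c\eta^d|S|$ elements. Let $x\in E$ be the difference of the uniform probability vectors on these two sets. Then

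$$|x|^2\le C\eta^{-d}/|S|,\qquad\|\mathbf Px-(P_j-P_i)\|\le C\eta h,$$

where $c,C$ do not depend on $\eta$. By (ii), $\mathbf Px$ is within $\sqrt{2\theta}\,|x|\le C\eta h$ of the span of the $w_l$. So the length of the vector $(\langle w_l,P_j-P_i\rangle)_l$ is within $C\eta h$ of $\|P_j-P_i\|$. Fix $\eta$ so that $C\eta\le1/8$.

*Estimating the coordinates.* From two fresh sub-bags form $\hat w_l=\lambda_l^{-1/2}\sum_{u\in S}x_{l,u}X_u$ and $\langle\hat w_l,X_j'-X_i'\rangle$. The error of the latter is

$$\langle\hat w_l-w_l,P_j-P_i\rangle+\langle\hat w_l,\xi_j'-\xi_i'\rangle.$$

By (1), its mean square is

$$\lessapprox\frac{h^2}{n\theta}+\frac1n\Big(1+\frac D{n\theta}\Big)\lesssim\frac{h^2}{K^2}.$$

The error in the length is therefore at most $h/8$ with probability at least $3/4$. The median of $O(L)$ independent repetitions achieves this with high probability. There are $O(L)$ scales, so $O(L^2)$ sub-bags suffice. □

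The proof does not need $\hat w_l$ to be close to $w_l$. Their distance can be large, because the noise in $\hat w_l$ is nearly orthogonal to the vectors it is tested against.

### 4.4 CONVERGENCE RATES FOR $\beta\le2$

**Theorem 2.** *For $d\ge2$ and $1\le\beta\le2$, a polynomial-time estimator has risk $\lessapprox\varepsilon_0^2$, where*

$$\varepsilon_0=\max\big\{m^{-\frac\beta{2\beta+d}},\ n^{-\frac12},\ (mn^2)^{-\frac1{4+a}},\ (mn^2)^{-\frac\beta{4+a+d}}\big\}.$$

*Proof.* Let $t$ be the smallest dyadic number with $\varepsilon:=t^\beta\ge K\varepsilon_0$. Then $t^{-d}\le m\varepsilon^2$, and Lemma 3 applies. For dyadic $h\in[t,h_0]$ put $\tau_h=\varepsilon h^{1-\beta}$. We have

$$n\tau_h^2\gtrsim K^2,\qquad mh^dn^2\tau_h^{4+a}\gtrsim K^2. \tag{4}$$

The left sides are powers of $h$, so it suffices to check $h=t$ and $h=h_0$. There (4) follows from the definition of $\varepsilon_0$.

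*A tree of cells.* At each scale $h$, scan the indices. Make an index a center if it lies in no $S_h(c)$ of an earlier center $c$. The centers are $h$-separated, so there are $\lesssim h^{-d}$ of them.

Assign each $i$ to a center $c_t(i)$ whose set contains $i$. In the same way, assign each center at scale $h$ to a parent at scale $2h$. Let $c_h(i)$ be the resulting ancestor of $i$. Then $\|P_i-P_{c_h(i)}\|\le4h$, and the fibers of the maps $c_h$ form nested partitions into *cells*.

Let $V_0$ be spanned by the indicators of the finest cells. For $\beta=1$ take $V=V_0$ and apply Lemma 1. Assume now that $\beta>1$.

*The subspace.* For each cell $S$ at each scale $h$, apply Lemma 2 with

$$D=\tau_h^{-a},\qquad E=\mathbb R^S\cap V_0^\perp,\qquad\eta=\tfrac13,\qquad\theta_S=\tau_h^2\max(|S|,mh^d).$$

This is allowed by (3) and (4). Let $V$ be the sum of $V_0$ and all the resulting spaces $W_S$.

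We have $\|\mathbf P|_E\|_F^2\lesssim|S|t^2$. By (iii), scale $h$ contributes dimension

$$\lesssim h^{-d}t^2/\tau_h^2=t^{-d}(t/h)^{d+2-2\beta}\le t^{-d},$$

since $d\ge2\ge2\beta-2$. Hence $\dim V\lessapprox m\varepsilon^2$.

*Approximation.* Taylor's formula gives

$$f(P_i)=f(P_{c_t(i)})+\langle\nabla f(P_{c_t(i)}),P_i-P_{c_t(i)}\rangle+O(\varepsilon).$$

Telescope the gradient along the ancestors of $i$, writing $\nabla f(P_{c_t(i)})=\sum_hg_h(i)$. Here $g_h$ is constant on each cell of scale $h$, and $\|g_h(i)\|\lesssim h^{\beta-1}$. Modulo $V_0$ and errors $O(\varepsilon)$ in each entry, $\mathbf f$ is the sum over $h$ of the vectors $(\langle g_h(i),P_i\rangle)_i$.

Replacing $P_i$ by $\Pi_DP_i$ at scale $h$ changes each entry by $\lesssim h^{\beta-1}\tau_h=\varepsilon$. On a cell $S$ the vector is then $\mathbf P^*g_h$. By (ii), its squared distance from $V_0+W_S$ is at most $2\theta_S\|g_h\|^2$. The thresholds at scale $h$ sum to $\lesssim m\tau_h^2$, so that scale contributes squared distance $\lesssim m\varepsilon^2$.

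Summing over the $O(L)$ scales gives $\operatorname{dist}(\mathbf f,V)^2\lessapprox m\varepsilon^2$. Lemma 1 completes the proof. □

### 4.5 CONVERGENCE RATES FOR HIGHER SMOOTHNESS

**Theorem 3.** *Let $d\ge2$, $\beta>2$, $a\le2$ and $a<d$. A polynomial-time estimator has risk $\lessapprox m^{-2s/(2s+d)}+1/n$.*

Here $s\ge2$, and $b(\gamma)\le d/a$ for all $\gamma$. Let $N$ be the largest dyadic integer with

$$\varepsilon:=N^{-s/d}\ge K\max\{m^{-s/(2s+d)},n^{-1/2}\},$$

and put $\delta=N^{-1/d}$. Then $N\le m\varepsilon^2$ and $\varepsilon\le\delta^2$.

Let the *pilot* $\tilde P_i$ be the sub-bag estimate at resolution $D=n^{a/(2+a)}$. By (2), with high probability,

$$\|\tilde P_i-P_i\|^2\le\varepsilon,\qquad\|(I-\Pi_R)\tilde P_i\|\lessapprox R^{-1/a}\quad(R\ge1). \tag{5}$$

The first bound uses $n^{-2/(2+a)}\le n^{-1/2}$. The second uses $\|\tilde P_i-P_i\|\lessapprox D^{-1/a}$ for $R<D$, and its left side vanishes for $R\ge D$.

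Order the pilots so that each is as far as possible from those before it. Let $c_M(i)$ be the nearest pilot to $\tilde P_i$ among the first $M$. The packing bound and (5) give $\|\tilde P_i-c_M(i)\|\lesssim M^{-1/d}$ for $M\le N$.

Let $\mathcal K$ be the convex hull of the pilots. Call $z\in\mathcal K$ *close to $i$ at level $M$* if $\|z-c_{M'}(i)\|\le\lambda M'^{-1/d}$ for all dyadic $1\le M'\le M$. Here $\lambda$ is any fixed constant, on which the bounds may depend.

**Lemma 4.** *For $\gamma>0$ and dyadic $1\le M\le N$, the pilots determine a space $\mathcal V_\gamma(M)$, of dimension $\lessapprox M$, of functions $\varphi(i,z)$ that are polynomial in $z$. It has the following property. Let $g$ take values in a Banach space $\mathcal E$ and satisfy Definition 2 with smoothness $\gamma$. Then some $g_M\in\mathcal V_\gamma(M)\otimes\mathcal E$ satisfies*

$$\|g(z)-g_M(i,z)\|\lessapprox M^{-b(\gamma)/d}$$

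*whenever $z$ is close to $i$ at level $M$.*

*Proof.* Put $c=c_M(i)$. For $\gamma\le1$, use the indicators of the values of $c$ and take $g_M=g(c)$.

For $\gamma>1$, put $v=z-c$ and write

$$g(z)=g(c)+\int_0^1g'(c+uv)[v]\,du.$$

The points $c+uv$ are close to $i$, with $2\lambda$ in place of $\lambda$. Split $v$ into $v_1=\Pi_1v$, the blocks $v_R=(\Pi_R-\Pi_{R/2})v$ for dyadic $2\le R\le M$, and a remainder. By (5),

$$\|v_R\|\lessapprox\min(M^{-1/d},R^{-1/a}),$$

and the remainder has norm $\lessapprox M^{-1/a}\le M^{-b(\gamma)/d}$.

Drop the remainder. In the term containing $v_R$, replace the operator-valued map $g'$ by its approximant from $\mathcal V_{\gamma-1}(M/R)$. The functions needed are the indicators above and the products

$$\langle e,v\rangle\int_0^1\varphi(i,c+uv)\,du,$$

where $e$ runs over a basis of the range of $\Pi_R$ and $\varphi$ over a basis of $\mathcal V_{\gamma-1}(M/R)$. There are $\lessapprox M$ of them.

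The error from block $R$ is

$$\lessapprox\min(M^{-1/d},R^{-1/a})\,(M/R)^{-b(\gamma-1)/d}.$$

Since $b(\gamma-1)\le d/a$, this is largest at $R=M^{a/d}$. There it equals $M^{-b(\gamma)/d}$. □

*Proof of Theorem 3.* Put $c_i=c_N(i)$ and $v_i=\tilde P_i-c_i$. By (5),

$$f(P_i)=f(c_i)+\langle F_i,v_i\rangle+\langle F_i',P_i-\tilde P_i\rangle+O(\varepsilon), \tag{6}$$

where $F_i=\int_0^1\nabla f(c_i+uv_i)\,du$ and $F_i'=\nabla f(\tilde P_i)$.

Let $U_M\subset\mathbb R^I$ be spanned by the constants and by the vectors

$$\Big(\int_0^1\varphi(i,c_i+uv_i)\,du\Big)_i,\qquad\big(\varphi(i,\tilde P_i)\big)_i,$$

for $\varphi\in\mathcal V_{\beta-1}(M')$ and dyadic $M'\le M$. Apply Lemma 4 to $\nabla f$ and take differences of successive approximants. Each of $F,F'$ then has the form $\sum_{M\le N}B_M$ plus a remainder, where

$$B_M\in U_M\otimes L_2,\qquad\max_i\|B_M(i)\|\lessapprox M^{-b/d}.$$

The remainder has norm $\lessapprox N^{-b/d}$ at every $i$. It contributes $\lessapprox\delta N^{-b/d}\le\varepsilon$ to (6).

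*A resolution for each bag.* Let $\phi_i$ be the $i$-th row of a matrix whose columns are an orthonormal basis of $U_N$. Put $\ell_i=|\phi_i|^2\in[1/(m+1),1]$, and define

$$D_i=1/\ell_i,\qquad v_i'=\Pi_{D_i}(P_i-\tilde P_i).$$

Replace $P_i-\tilde P_i$ by $v_i'$ in (6). Since $a\le2$, the total squared error is

$$\lessapprox\sum_i\ell_i^{2/a}\le\sum_i\ell_i=\dim U_N\lessapprox m\varepsilon^2.$$

A fresh sub-bag at resolution $D_i$ gives the observable vector $\hat v_i'=X_i-\Pi_{D_i}\tilde P_i=v_i'+\xi_i$.

For $w=(w_i)$, define $T_M^w:U_M\otimes L_2\to\mathbb R^I$ by $B\mapsto(\langle B(i),w_i\rangle)_i$. The domain has the norm $(\sum_i\|B(i)\|^2)^{1/2}$.

The matrix of $T_N^\xi$ has rows $\phi_i\otimes\xi_i$. Since $\sum_i\phi_i\phi_i^\top$ is the identity and $\ell_iD_i=1$, both Bernstein variances are $\lessapprox1/n$. Each measurement contributes a term of norm $\lessapprox1/n$. Thus, with high probability,

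$$\|T_M^\xi\|\le\|T_N^\xi\|\lessapprox n^{-1/2}. \tag{7}$$

*Singular values.* Let $w$ be $v$ or $v'$, and put $R=N/M$. The operator $T_M^{\Pi_Rw}$ has rank $\lessapprox N$. The remaining part of $T_M^w$ has squared Frobenius norm at most

$$\dim U_M\cdot\max_i\|(I-\Pi_R)w_i\|^2\lessapprox M\min(\delta,R^{-1/a})^2.$$

Hence, for some $N'\lessapprox N$, all singular values of $T_M^w$ after the first $N'$ are $\lessapprox R^{-1/2}\min(\delta,R^{-1/a})$. Moreover,

$$\max_{1\le R\le N}(N/R)^{-b/d}R^{-1/2}\min(\delta,R^{-1/a})=N^{-s/d}, \tag{8}$$

because the maximum occurs at $R=1$ or $R=N^{a/d}$.

Let $V$ be spanned by the indicators of the values of $c_i$ and by the first $N'$ left singular vectors of each $T_M^v$ and $T_M^{\hat v'}$. Then $\dim V\lessapprox m\varepsilon^2$.

Each $B_M$ has norm $\lessapprox\sqrt m\,M^{-b/d}$. By (7) and (8), its image under $T_M^v$ or $T_M^{v'}$ is within $\lessapprox\sqrt m\,\varepsilon$ of $V$. Now (6) gives $\operatorname{dist}(\mathbf f,V)^2\lessapprox m\varepsilon^2$, and Lemma 1 applies. The construction uses only linear algebra and integrals of polynomials of bounded degree. □

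### 4.6 LOWER BOUNDS

Both lower bounds use the following two devices.

*Coordinates.* Put $D_0=\lfloor d\rfloor+1$, and let $D_1,D_2,\dots$ be a bounded number of further dimensions. Cut $[0,1]^p$ into one slab for each dimension. In slab $i$, place $D_i$ disjoint cubes of side $\asymp D_i^{-1/p}$. On each cube put a rescaled copy $\varphi_{il}$, of unit norm, of a fixed smooth bump with integral zero.

If $|y_{il}|\lesssim D_i^{-1/2-1/a}$ and the constant $c_0$ is small, then

$$P(y)=1+c_0\sum_{i,l}y_{il}\varphi_{il}$$

is a density in $\mathcal P$. Since $y_{il}=\langle P,\varphi_{il}\rangle/c_0$, a function of $y$ defines a functional with the same derivative bounds up to constants.

*A regular point set.* For a bit string $v$, define $z_v\in\mathbb R^{D_0}$ by letting bit $j$ contribute $v_j\varrho^{\lceil j/D_0\rceil}$ to coordinate $j \bmod D_0$. Here $\varrho=2^{-D_0/d}<1/2$. If $v,v'$ first differ at bit $j$, then $|z_v-z_{v'}|\asymp2^{-j/d}$.

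Suppose $N=2^J$ covariates, indexed by $\{0,1\}^J$, have distances of these orders. Their uniform distribution gives mass $\asymp\max(r,N^{-1/d})^d$ to balls of radius $r\lesssim1$ around them. So it satisfies Definition 1 when $A$ is large. The same holds if each point is split into two at distance $\lesssim N^{-1/d}$.

**Theorem 4.** *Under the assumptions of Theorem 1(a), $\mathcal R(m,n)\gtrsim m^{-2s/(2s+d)}$, even if all covariates are observed exactly.*

*Proof.* Take a dyadic $N\asymp m^{d/(2s+d)}$ with $N\ge32$. Suppose first that $k\ge1$. Choose $\vartheta\in\{0,1-q\}$ such that $s=1+(1-\vartheta)b+\vartheta d/2$. Choose dyadic integers $N=N_1\ge\dots\ge N_{k+1}$ with

$$N_2\asymp N^{1-\vartheta},\qquad N_{i+1}\asymp N_i^{\,q}\quad(i\ge2).$$

Put $h_i=N_i^{-1/d}$, $h=h_{k+1}$ and $R_i=N_i/N_{i+1}$. Set $D_i=R_i$ for $2\le i\le k$, and take a dyadic $D_1\ge R_1$ of order $N^{1-q}$. Then $D_i\lesssim h_i^{-a}$ and $D_i\lesssim D_1$.

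*The design.* Write a string of length $\log_2N$ as $v=(o,v_k,\dots,v_1)$. The block $o$ has $N_{k+1}$ possible values and $v_i$ has $R_i$. Put $\bar v=(v_k,\dots,v_1)$.

Let $H_{v_i}$ be row $v_i$ of the orthogonal Hadamard matrix of order $R_i$. With $B=D_1/R_1$ and sign vectors $\zeta_{\bar v}\in\{\pm1\}^B$ to be chosen, define

$$u_1(\bar v)=H_{v_1}\otimes\zeta_{\bar v}/\sqrt B,\qquad u_i(\bar v)=H_{v_i}\quad(i\ge2).$$

The tensors $u_1(\bar v)\otimes\dots\otimes u_k(\bar v)$ are orthonormal, and $u_i$ has entries $\pm D_i^{-1/2}$.

Let $\mu$ be uniform on the covariates $P_v$ with $y_0=z_v$ and $y_i=h_iu_i(\bar v)$. They belong to $\mathcal P$. Since $y_i$ depends only on the first $\log_2N_i$ bits, $\|P_v-P_{v'}\|\asymp|z_v-z_{v'}|$.

*Multilinear forms.* For signs $\omega=(\omega_{\bar v})$, put

$$T_\omega(y_1,\dots,y_k)=\frac1{C\sqrt{R_1}}\sum_{\bar v}\omega_{\bar v}\prod_{i=1}^k\langle u_i(\bar v),y_i\rangle.$$

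Draw the entries of the $\zeta_{\bar v}$ independently and uniformly. For fixed $\omega$ and unit vectors $y_i$, the sum is a Rademacher sum whose squared coefficients add up to $1/B$.

The norm of a $k$-linear form is at most twice its maximum over a product of $1/(2k)$-nets of the spheres. This product has $e^{O(D_1)}$ points. By Hoeffding's inequality, $\|T_\omega\|\le1$ with probability at least $0.99$ when $C$ is large. By Fubini, we can fix the $\zeta_{\bar v}$ so that this holds for at least 99% of all $\omega$.

*The functionals.* The clusters $\{z_v:v\text{ begins with }o\}$ are separated by $\gtrsim h$. Choose smooth functions $\psi_o$ with disjoint supports, equal to 1 on cluster $o$, whose $j$-th derivatives are $\lesssim h^{-j}$. Let $\chi$ be a smooth compactly supported function equal to 1 on $[0,k+1]$. Given a sign vector $\omega(o)$ for each cluster, put

$$f_\omega=c\,h^{\beta-k}\sum_o\psi_o(y_0)\,T_{\omega(o)}(y_1,\dots,y_k)\,\chi\Big(h^{-2}\sum_{i\ge1}|y_i|^2\Big).$$

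Call $\omega\in\{\pm1\}^N$ admissible if all its forms have norm at most 1. Then the $j$-th derivative of $f_\omega$ is $\lesssim ch^{\beta-j}$ for $j\le k+1$. So $f_\omega\in\mathcal F_\beta$ for small $c$. Also $f_\omega(P_v)=\varepsilon\omega_v$, where

$$\varepsilon\asymp c\,R_1^{-1/2}h_1\cdots h_k\,h^{\beta-k}\asymp c\,N^{-\vartheta/2-1/d}N_2^{-b/d}\asymp c\,N^{-s/d}.$$

For $k=0$, that is $\beta=1$, take $h=N^{-1/d}$ and $f_\omega=ch\sum_v\omega_v\psi_v(y_0)$. The same conclusion holds, with every $\omega$ admissible.

*Testing.* The admissible vectors form a fraction at least $0.99^N$ of the cube. A Hamming ball of radius $N/4$ forms a fraction at most $e^{-N/8}$. So there are at least $e^{N/9}$ admissible vectors at mutual distance at least $N/4$.

Their functionals are at least $\varepsilon$ apart in $L_2(\mu)$. The pairwise Kullback–Leibler divergences are at most $2m\varepsilon^2/\sigma^2\lesssim c^2N$. For small $c$, Fano's inequality [20] gives risk $\gtrsim\varepsilon^2$. □

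**Theorem 5.** *Under the assumptions of Theorem 1(a),*

$$\mathcal R(m,n)\gtrsim n^{-1}+(mn^2)^{-2/(4+a)}+t_*^{\,2\min(\beta,2)}.$$

*Proof.* For the first term, let $\mu$ be uniform on $1\pm cn^{-1/2}\varphi_{01}$ and let $f=c\langle\cdot,\varphi_{01}\rangle$. The two laws of the query bag have divergence $\lesssim c^2$. Le Cam's two-point bound gives risk $\gtrsim1/n$.

*Hidden directions.* For the other terms, take $t\le1$ and $D_1=D_2=D=\lceil t^{-a}\rceil$. Let $N$ be either 1 or a dyadic integer of order $t^{-d}$. For each of the $N$ strings $v$, draw $u_v$ uniformly from $\{\pm1\}^D$, independently. Let $\mu$ be uniform on the $2N$ covariates

$$y_0=z_v,\qquad y_1=tu_v/\sqrt D,\qquad y_2=\omega\,tu_v/\sqrt D,\qquad\omega=\pm1.$$

This measure satisfies Definition 1 for every choice of the $u_v$.

In the case $N=1$, use the linear functional $f=c\langle u_v,y_2\rangle/\sqrt D$. Its value on the support is $c\omega t$. In the case $N\asymp t^{-d}$, put $\bar\beta=\min(\beta,2)$ and use

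$$f=c\,t^{\bar\beta-2}\langle y_1,y_2\rangle\,\chi\big((|y_1|^2+|y_2|^2)/t^2\big).$$

Here $\chi$ is a smooth cutoff equal to 1 on $[0,2]$, and it is omitted when $\beta\ge2$. The value on the support is $c\omega t^{\bar\beta}$. Both functionals belong to $\mathcal F_\beta$ for small $c$.

Reveal $(v,\omega)$ for every training bag, and reveal $v$ for the query. The responses then carry no further information. It suffices to show that the query's $\omega$ cannot be determined with error probability below $1/4$.

*One measurement.* Fix the query's $v$ and write $u=u_v$. Let $Q$ be the law of one measurement, averaged over independent signs of all $2D$ bumps. On the cube of a bump $\pm g$, the likelihood ratio with respect to $Q$ is $1\pm\rho$. For distributions, $\rho=g(T)$. For functions, $\rho=\tanh(g(T)(Z-1))$. Off these cubes the ratio is 1.

On each cube, $\rho$ has $Q$-integral zero, and $\rho^2$ has the same $Q$-integral $\kappa\lesssim c_0^2t^2/D$. So for fixed $\omega$, the ratios under $u$ and $u'$ have inner product

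$$1+2\kappa\langle u,u'\rangle\quad\text{in }L_2(Q). \tag{9}$$

*The training data.* The likelihood factorizes over the coordinates of $u$, so the posterior is a product measure. Let $\bar u_l$ be its means.

The expected number of training measurements with this $v$ is $mn/N$. By (9), each has divergence at most $2\kappa D$ from $Q$. The mutual information between $u$ and the training data is therefore at most $2\kappa Dmn/N$. Pinsker's inequality, applied to each coordinate, gives

$$\mathbb E\sum_l\bar u_l^2\le4\kappa Dmn/N.$$

*The query.* Let $Q_\omega$ be the law of the query bag given $\omega$ and the training data. Let $u,u'$ be independent posterior draws, and put $x=2n\kappa$. By (9) and Jensen's inequality,

$$\mathrm{KL}(Q_\omega\|Q^{\otimes n})\le\log\mathbb E\,e^{x\langle u,u'\rangle}=\sum_l\log(\cosh x+\bar u_l^2\sinh x)\le\frac{Dx^2}2+x\sum_l\bar u_l^2.$$

The mean of this bound is $\lesssim c_0^4\,n^2t^{4+a}(1+m/N)$.

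For $N=1$ take $t=(mn^2)^{-1/(4+a)}$. For $N\asymp t^{-d}$ take $t=t_*$. In both cases the mean divergence is $\lesssim c_0^4$. For small $c_0$, Pinsker's inequality bounds the expected total variation distance between $Q_+$ and $Q_-$ by $1/2$. Every test thus errs with probability at least $1/4$. The risk is $\gtrsim t^2$ in the first case and $\gtrsim t^{2\bar\beta}$ in the second. □

## 5 APPLICATIONS

We specialize Theorem 1 to the two covariate classes of [17]. Throughout, $d\ge2$, the metric is $L_2$, and $A$ is sufficiently large.

### 5.1 DISTRIBUTION REGRESSION

For Lipschitz densities on $[0,1]^p$ we have $a=p$. Comparing the terms of $r(m,n)$ gives the critical bag size.

**Corollary 1.** *Let $1\le\beta\le2$ and*

$$\nu=\frac{\max\{4\beta,\ \beta(2+p)-d,\ 4+p-2\beta\}}{4\beta+2d}.$$

*If $n\ge m^\nu$, the fully observed rate $m^{-2\beta/(2\beta+d)}$ is attained up to logarithmic factors. If $n\le m^{\nu'}$ for a fixed $\nu'<\nu$, every estimator misses that rate by a power of $m$.*

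All three regimes occur. For $\beta=2$, the pairs $(p,d)=(1,3)$, $(10,3)$ and $(10,20)$ select the first, second and third entry of the maximum. For $\beta=1$ and $p\ge2$, the critical size is the square root of the size $m^{(2+p)/(2+d)}$ at which the two terms of the plug-in bound balance.

### 5.2 FUNCTION REGRESSION

**Corollary 2.** *If $\alpha\ge p/2$, then in both models and for every $\beta\ge1$,*

$$m^{-2s/(2s+d)}+1/n\ \lesssim\ \mathcal R(m,n)\ \lessapprox\ m^{-2s/(2s+d)}+1/n.$$

*Proof.* Here $a\le2$. Let $\varepsilon=\max\{m^{-s/(2s+d)},n^{-1/2}\}$, so that $mn^2\ge\varepsilon^{-6-d/s}$. The third term of $r(m,n)$ is then at most $\varepsilon^2$. So is the fourth when $\beta\le2$, since $s=\beta$. For $\beta>2$ the fourth term is at most $n^{-4/3}$. □

This includes Lipschitz curves on $[0,1]$, for which the term $n^{-2/3}$ of [17] is replaced by the optimal $1/n$. For these curves $s=\beta$ when $\beta\le2$, and $s$ increases to $d+1/2$ as $\beta\to\infty$. So no order of smoothness gives a rate faster than $m^{-(2d+1)/(3d+1)}$.

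The condition on $\alpha$ cannot be weakened for all $\beta$ at once. If $\alpha<p/2$, take $\beta=1$ and $n\asymp m^{2/(2+d)}$. The fourth term of $r(m,n)$ then exceeds the first two by a power of $m$.

## 6 CONCLUSION

We determined, up to logarithmic factors, the joint minimax rate in $m$ and $n$ for regression under an $L_2$ doubling measure of dimension $d\ge2$. The result covers all $1\le\beta\le2$, and all larger $\beta$ when $a\le2$ or $a\ge d$. Beyond $1/n$, incomplete observation costs two terms, one for learning the gradient and one for finding neighbors.

We have not shown that the lower bound is attained when $\beta>2$ and $2<a<d$, and further terms may appear there. We also do not treat the $L_1$ metric, the exact logarithmic factors, or adaptation to unknown parameters.
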